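\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Pandora's Regret in One Inequality:\\
A Short Proof of Strict Propriety for Sequential Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecast can be scored by what it costs to find the true class when tests are run in the order that the forecast recommends.
Flores, Deshpande, Brea, and Wilson proved that, under random testing costs, this score is pairwise additive and proper, and that it is strictly proper when all cost ratios have full support.
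We give a self-contained proof of their theorem in three short paragraphs.
It applies $a\ge\min\{a,b\}$ to each term of the search cost, which gives a lower bound that does not involve the forecast.
The true distribution always attains the bound, and under full support every other forecast sometimes exceeds it.
The propriety argument needs no threshold optimization, no exchange of tests, and no analysis of ties.
It therefore holds unchanged for forecasts with zero entries and for any tie-breaking rule.
Its equality case also identifies exactly which cost distributions give a score that is strictly proper on the open simplex.
\end{abstract}

\section{Introduction}

A mechanic with a car that will not start checks the battery before removing the fuel pump, because the battery is a likely culprit and is cheap to check.
If her probabilities are wrong, she will sometimes do the checks in the wrong order.
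Her average bill therefore measures the quality of her forecast.

\citet{flores26} turn this observation into a family of multiclass scoring rules, of which \emph{Pandora's Regret} is the principal member.
Their main theorem says that expected search cost is a sum of pairwise losses and is minimized by the true distribution, uniquely so if costs vary enough.
They prove it by splitting the risk into one function for each pair of classes and finding the optimal threshold for each function.
This optimization can be skipped.
We make three contributions:

\medskip\noindent
\textbf{(1) We prove the full theorem with one termwise inequality.}
Propriety and strict propriety come directly from the definition of search cost, on the closed simplex and for any treatment of ties (Theorem~\ref{thm:main}).

\medskip\noindent
\textbf{(2) We recover Pandora's Regret and the weighted Beta family in one step.}
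Each branch of the closed form is a moment calculation (Corollary~\ref{cor:beta}).

\medskip\noindent
\textbf{(3) We draw two consequences from the slack in the inequality.}
They are a necessary and sufficient condition for strict propriety (Proposition~\ref{prop:exact}) and a complete proof for the lower endpoint of the Beta family (Appendix~\ref{apdx:zero}).
The main proof uses neither.

\subsection{Related Work}
\label{sec:related}

\paragraph{Sequential search and scheduling.}
\citet{flores26} place their model in the framework of \citet{weitzman79}.
For fixed costs it is also the problem of minimizing weighted completion time on one machine, which \citet{smith56} solved by interchanging adjacent jobs.
Smith's rule can alternatively be derived by dropping transitivity from the linear-ordering formulation of \citet{potts80}; see the notes in \citet{lenstra20}.
The optimal value is well known to be a sum of pairwise minima \citep[e.g.,][Appendix~F.3]{baba26}, and \citet{lindermayr22} write the excess cost of any other order as a sum over inversions.
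Our inequality~\eqref{eq:key} is this relaxation bound written without the linear program, and we do not claim it as new.
What we add is its use to prove both propriety statements at once.

\paragraph{Proper scoring rules from decision problems.}
Scoring a forecast by the loss of its Bayes act always gives a proper rule \citep{grunwald04,dawid14}.
That principle leaves one to identify the Bayes act and to establish strictness.
For two classes, strictness comes from mixing over thresholds that reach every interval \citep{schervish89}.
\citet{flores26} apply this idea to cost ratios, and the last step of our proof takes it from them.
\citet{kanamori16} obtain strict propriety of local scores from the connectivity of a fixed graph.
Proposition~\ref{prop:exact} is of the same kind, with a graph that depends on the forecast.

\section{The Search Model}
\label{sec:model}

We use the model of \citet{flores26}, except that probabilities are allowed to vanish.

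\subsection{The Ratio Order}

There are $K\ge2$ classes, exactly one of which is true.
The testing costs $\vec c=(c_1,\dots,c_K)$ have a law $F$ on $\mathbb R_{>0}^K$ with finite means; they may depend on one another.
Given a forecast $\vec p$ in the closed simplex $\Delta^{K-1}$, the searcher observes $\vec c$ and lists all classes in decreasing order of $p_k/c_k$, breaking ties uniformly at random.
The costs and the tie-breaking are independent of the true class.
We do not assume that this order is optimal; the proof will show it.

Write $j\prec i$ when $j$ comes before $i$ in the list.
By construction,
\begin{equation}
\label{eq:order}
  p_ic_j<p_jc_i
  \quad\Longrightarrow\quad j\prec i
  \quad\Longrightarrow\quad p_ic_j\le p_jc_i .
\end{equation}

\subsection{Search Cost as a Score}

The searcher works down the list and stops after testing the true class.
The score of $\vec p$ at the true class $i$, and its risk under the label distribution $\vec\pi$, are the finite quantities
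\begin{equation}
\label{eq:score}
  S_F(\vec p,i):=\E\Bigl[c_i+\sum_{j:\,j\prec i}c_j\Bigr],
  \qquad
  \Risk(\vec p;\vec\pi):=\sum_i\pi_i\,S_F(\vec p,i).
\end{equation}
The score is \emph{proper} if $\Risk(\vec p;\vec\pi)\ge\Risk(\vec\pi;\vec\pi)$ for all $\vec p$ and $\vec\pi$.
It is \emph{strictly proper} if, in addition, equality forces $\vec p=\vec\pi$.

\section{Pandora's Regret from One Inequality}
\label{sec:main}

We first prove the general theorem, then specialize to the closed-form scores, and finally ask how far the support hypothesis can be relaxed.

\subsection{Search Cost Has a Lower Bound That Ignores the Forecast}

The following statement contains Theorem~3.1 of \citet{flores26}, in the precise form given by their Theorems~A.1 and~A.2.

\begin{theorem}[Decomposition and propriety]
\label{thm:main}
For $\vec p\in\mathrm{int}(\Delta^{K-1})$,
\begin{equation}
\label{eq:decomp}
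  S_F(\vec p,i)=\E[c_i]+\sum_{j\ne i}L_F^{i\to j}(p_i/p_j),
\end{equation}
where $L_F^{i\to j}(r):=\E\bigl[c_j\ind(rc_j<c_i)+\tfrac12c_j\ind(rc_j=c_i)\bigr]$ is determined by the law of $(c_i,c_j)$.
Furthermore, on all of $\Delta^{K-1}$:
\begin{enumerate}
\item[\textup{(i)}] the score $S_F$ is proper;
\item[\textup{(ii)}] it is strictly proper if each ratio $c_i/c_j$, $i\ne j$, falls in each nonempty open subinterval of $(0,\infty)$ with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\vec c$, the event $j\prec i$ has probability $1$, $\tfrac12$, or $0$ according as $p_ic_j$ is less than, equal to, or greater than $p_jc_i$.
Linearity of expectation in \eqref{eq:score} gives \eqref{eq:decomp}.

For (i), sum over all pairs $(j,i)$ with $j\prec i$:
\begin{equation}
\label{eq:key}
  \boxed{\;\sum_{j\prec i}\pi_ic_j\;\ge\;\sum_{j\prec i}\min\{\pi_ic_j,\;\pi_jc_i\}.\;}
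\end{equation}
The left side has expectation $\Risk(\vec p;\vec\pi)-\sum_i\pi_i\E[c_i]$.
The right side is the same for every order, and hence for every $\vec p$, because its summand is symmetric in $i$ and $j$.
When $\vec p=\vec\pi$, the two sides agree term by term, by \eqref{eq:order}.
Thus $\vec\pi$ minimizes the risk.

For (ii), let $\vec p\ne\vec\pi$, and choose $i$ with $p_i<\pi_i$ and $j$ with $p_j>\pi_j$.
With positive probability $c_i/c_j$ lies in $(p_i/p_j,\,\pi_i/p_j)$, that is,
\begin{equation}
\label{eq:event}
  p_ic_j<p_jc_i<\pi_ic_j .
\end{equation}
The first inequality gives $j\prec i$, and the second gives $\pi_jc_i<\pi_ic_j$.
So \eqref{eq:key} is strict with positive probability, and $\Risk(\vec p;\vec\pi)>\Risk(\vec\pi;\vec\pi)$.
\end{proof}

\begin{remark}[Ties]
Parts (i) and (ii) use nothing about the order except \eqref{eq:order}.
They hold for every tie-breaking rule that does not see the true class, even one that depends on $\vec p$ and on the whole cost vector.
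Uniform tie-breaking matters only for the term with coefficient $\tfrac12$ in $L_F^{i\to j}$.
\citet{flores26} include that term in their appendix and omit it in their main text, and the two formulas agree when ties have probability zero.
In general it is needed: for $\vec c=(1,1)$ and $\vec p=(\tfrac12,\tfrac12)$ the score is $\tfrac32$, whereas omitting the term gives $1$.
\end{remark}

\subsection{Closed forms for uniform and Beta costs}

\begin{definition}[Beta scores and Pandora's Regret; \citealp{flores26}]
For $\alpha>0$, base costs $C_1,\dots,C_K>0$, and $\vec p\in\mathrm{int}(\Delta^{K-1})$, put
\[
  S_{\alpha,\mathbf C}(\vec p,i):=\sum_{j\ne i}C_j\,L_\alpha\!\Bigl(\frac{p_iC_j}{p_jC_i}\Bigr),
  \qquad
  L_\alpha(r):=
  \begin{cases}
    1+\frac{\alpha+1}{\alpha}(1-r^\alpha), & r\le1,\\[2pt]
    r^{-(\alpha+1)}, & r>1.
  \end{cases}
\]
\emph{Pandora's Regret} is $S_{\mathrm{pandora}}:=S_{1,(1,\dots,1)}/\bigl(3(K-1)\bigr)$.
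\end{definition}

\begin{corollary}[Closed forms]
\label{cor:beta}
Let $c_k=C_ku_k$, where the $u_k$ are independent $\mathrm{Beta}(\alpha,1)$ variables, and let $b_\alpha:=\frac{\alpha^2}{(\alpha+1)(2\alpha+1)}$.
Then on $\mathrm{int}(\Delta^{K-1})$,
\begin{equation}
\label{eq:affine}
  S_F(\vec p,i)=\tfrac{\alpha}{\alpha+1}\,C_i+b_\alpha\,S_{\alpha,\mathbf C}(\vec p,i),
\end{equation}
and $S_{\alpha,\mathbf C}$ is strictly proper.
In particular, independent $\mathrm{Unif}[0,1]$ costs give $S_F=\tfrac12\bigl(1+(K-1)S_{\mathrm{pandora}}\bigr)$, and Pandora's Regret is strictly proper.
\end{corollary}

\begin{proof}
Each $u_k$ has density $\alpha x^{\alpha-1}$ on $(0,1)$ and moments $\E[u_k^s]=\alpha/(\alpha+s)$ for $s>0$.
Ties have probability zero, so the $j$th term of \eqref{eq:decomp} is $C_j\E[u_j\ind(ru_j<u_i)]$ with $r=p_iC_j/(p_jC_i)$.
Condition on $u_j$ if $r\le1$, and on $u_i$ if $r>1$:
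\[
  \E[u_j\ind(ru_j<u_i)]=
  \begin{cases}
    \E\bigl[u_j\bigl(1-(ru_j)^\alpha\bigr)\bigr]=\frac{\alpha}{\alpha+1}-\frac{\alpha}{2\alpha+1}\,r^\alpha, & r\le1,\\[4pt]
    \frac{\alpha}{\alpha+1}\,\E\bigl[(u_i/r)^{\alpha+1}\bigr]=b_\alpha\,r^{-(\alpha+1)}, & r>1.
  \end{cases}
\]
Both values equal $b_\alpha L_\alpha(r)$, which proves \eqref{eq:affine}.
Since $(u_i,u_j)$ has positive density on $(0,1)^2$, Theorem~\ref{thm:main}(ii) applies.
Subtracting a term free of $\vec p$ and dividing by a positive constant preserve strict propriety.
\end{proof}

\subsection{An exact condition for strictness}

The proof of (ii) needs only one misordered pair, so full support of every ratio is more than is required.
For $\vec q\in\mathrm{int}(\Delta^{K-1})$, let $G_F(\vec q)$ be the graph on the classes that joins $i\ne j$ when $q_i/q_j$ belongs to the support of $c_i/c_j$.
Taking reciprocals shows that this relation is symmetric.

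\begin{proposition}[Connectivity criterion]
\label{prop:exact}
The score $S_F$ is strictly proper on $\mathrm{int}(\Delta^{K-1})$ if and only if $G_F(\vec q)$ is connected for every $\vec q\in\mathrm{int}(\Delta^{K-1})$.
\end{proposition}

Appendix~\ref{apdx:exact} gives the proof.
For example, it suffices that the $K-1$ ratios along one spanning tree have full support.

\section{Other Routes to Propriety}
\label{sec:compare}

Each argument below compares $\pi_ic_j$ with $\pi_jc_i$ at some point, as ours does.
They differ in what has to be built around that comparison.

\subsection{Pairwise Thresholds}

The only earlier complete proof of the theorem that we know is in Appendices~A.1 and~A.2 of \citet{flores26}.
It starts from \eqref{eq:decomp} and regroups the risk into functions $\Phi_{ij}(p_i/p_j)$, each containing two tie-weighted indicators.
It then finds the Bayes-optimal threshold for each pair, compares it with the forecast's randomized threshold rule, and passes from the optimal odds back to the optimal forecast.
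Our proof of (i) and (ii) has none of these steps.
Working with odds also confines that proof to the open simplex, and working with \eqref{eq:decomp} commits it to a particular tie-breaking rule.

\subsection{Interchanges and Inversions}

One can instead prove Smith's rule for each cost vector by a standard method and then average; the main text of \citet{flores26} sketches this route.
The interchange method requires the effect of one adjacent swap, together with a sorting argument that transforms the forecast's order into the truthful one.
For strictness, a misordered pair must be followed until it becomes adjacent.
The inversion formula of \citet[proof of Lemma~9]{lindermayr22} avoids the sorting and is the nearest alternative to our argument.
It introduces the truthful order alongside the forecast's order and separates the pairs on which the two agree from those on which they disagree.
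In \eqref{eq:key} only one order appears, and all pairs are treated alike.

\paragraph{Summary.}
These routes compare a forecast's decisions with the optimal decisions, either pair by pair or as whole orders.
Ours compares its cost with a quantity that is the same for all forecasts, so that only the equality case remains to be checked.

\section{Conclusion, Limitations, and Future Work}

Search cost is proper because the ratio order of the true distribution attains a lower bound shared by all orders.
Under full support it is strictly proper because any other forecast sometimes puts an overrated class ahead of an underrated one when the reverse would be cheaper.

\medskip\noindent
{\bf Limitations.}
The original proof is already elementary.
Our gain lies in removing steps and side conditions by means of a classical scheduling bound, and we introduce no new principle of search.
The derivation of \eqref{eq:decomp} is the same use of linearity as in \citet{flores26}.
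We do not address their analysis of standard metrics or their experiments.

\medskip\noindent
{\bf Future Directions.}
The bound \eqref{eq:key} is attained because the preferred orientations of all pairs fit into one permitted order.
This can fail when some tests must precede others.
It would be useful to know what replaces Proposition~\ref{prop:exact} in that setting.

\appendix

\section{Consequences of the Slack}

This appendix proves the two supplementary results, and all forecasts in it lie in $\mathrm{int}(\Delta^{K-1})$.
Since \eqref{eq:key} is an equality at $\vec p=\vec\pi$, its expected slack is the excess risk:
\begin{equation}
\label{eq:slack}
  \Risk(\vec p;\vec\pi)-\Risk(\vec\pi;\vec\pi)
  =\E\sum_{j\prec i}\max\{\pi_ic_j-\pi_jc_i,\,0\},
\end{equation}
where $\prec$ is the order induced by $\vec p$.
This is the inversion formula of \citet{lindermayr22}, averaged over costs.

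\subsection{Connectivity and strict propriety}
\label{apdx:exact}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Suppose that all the graphs are connected.
Let $\vec p\ne\vec\pi$ and $\vec q=(\vec p+\vec\pi)/2$.
The set $J=\{k:p_k>\pi_k\}$ and its complement are nonempty, so $G_F(\vec q)$ joins some $j\in J$ to some $i\notin J$.
Then
\[
  p_i/p_j<q_i/q_j<\pi_i/\pi_j .
\]
The middle number is in the support of $c_i/c_j$, so $p_i/p_j<c_i/c_j<\pi_i/\pi_j$ with positive probability.
On that event $j\prec i$ and $\pi_ic_j>\pi_jc_i$.
Hence \eqref{eq:slack} is positive.

Conversely, suppose that $G_F(\vec\pi)$ is disconnected, and let $A$ be a component.
Form $\vec p\ne\vec\pi$ by multiplying the entries of $\vec\pi$ in $A$ by $1+\varepsilon$, with $\varepsilon>0$, and renormalizing.
If $A$ contains both or neither of $i$ and $j$, then $p_i/p_j=\pi_i/\pi_j$.
Otherwise $\pi_i/\pi_j$ lies outside the support of $c_i/c_j$, which is closed in $(0,\infty)$.
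Take $\varepsilon$ so small that, for each of these finitely many pairs, the closed interval between $p_i/p_j$ and $\pi_i/\pi_j$ misses that support.
Then almost surely, for all $i\ne j$,
\[
  j\prec i
  \quad\Longrightarrow\quad c_i/c_j\ge p_i/p_j
  \quad\Longrightarrow\quad c_i/c_j\ge\pi_i/\pi_j .
\]
Hence \eqref{eq:slack} vanishes, and $S_F$ is not strictly proper.
\end{proof}

\subsection{The lower endpoint of the Beta family}
\label{apdx:zero}

As $\alpha\downarrow0$, the loss $L_\alpha$ converges pointwise to the strictly decreasing function $L_0$ given by $1-\ln r$ for $r\le1$ and by $1/r$ for $r>1$.
Let $S_{0,\mathbf C}$ be the corresponding limit of $S_{\alpha,\mathbf C}$.
\citet[Corollary~A.10]{flores26} state that it is strictly proper, on the ground that continuity and strict monotonicity of $L_0$ allow their pairwise argument to be reused.
Those two properties alone do not suffice.
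For two classes and the pairwise loss $1/r$, the risk $\pi_1/r+\pi_2r$ is least at $r=\sqrt{\pi_1/\pi_2}$.
Their statement is nevertheless true, and the event \eqref{eq:event} supplies the missing step.

\begin{corollary}[Lower endpoint]
The score $S_{0,\mathbf C}$ is strictly proper on $\mathrm{int}(\Delta^{K-1})$.
\end{corollary}

\begin{proof}
Let $\vec p\ne\vec\pi$, and choose $i,j$ with $p_i<\pi_i$ and $p_j>\pi_j$.
Put $s=p_i/p_j$, $t=\pi_i/p_j$, and $\delta=\pi_i-\pi_jt$, so that $s<t$ and $\delta>0$.
When $s<c_i/c_j<t$, we have $j\prec i$ and $\pi_ic_j-\pi_jc_i\ge\delta c_j$.
For the costs of Corollary~\ref{cor:beta}, the excess risk \eqref{eq:slack} is therefore at least
\[
  \delta\,\E\bigl[c_j\ind(s<c_i/c_j<t)\bigr]
  =\delta\,b_\alpha C_j\bigl[L_\alpha(sC_j/C_i)-L_\alpha(tC_j/C_i)\bigr].
\]
Apply \eqref{eq:affine}, divide by $b_\alpha$, and let $\alpha\downarrow0$.
This gives
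\[
  \sum_k\pi_k\bigl[S_{0,\mathbf C}(\vec p,k)-S_{0,\mathbf C}(\vec\pi,k)\bigr]
  \ge\delta\,C_j\bigl[L_0(sC_j/C_i)-L_0(tC_j/C_i)\bigr]>0. \qedhere
\]
\end{proof}

\end{document}
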